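# Learning and Testing Graphical Models Observed Through Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov random field is a graphical model in which every variable is seen through a noisy channel. Efficient algorithms for general bounded-degree graphs have required the noise to be known or very weak. With unknown noise, the parameters are not identifiable and the observed law need not have any conditional independence. We show that this law is nevertheless controlled by its local marginals. For bounded interactions and invertible channels, the squared Hellinger distance between two observed laws is at most a constant times the sum of the squared Hellinger distances between their marginals on balls of radius three. No assumption on treewidth, correlation decay or minimum edge strength is needed. This gives a polynomial-time two-sample test with the optimal $\tilde O(n/\epsilon^2)$ samples. It also gives a polynomial-time proper learning algorithm when the graph, the potentials and a common channel are all unknown. When each site has its own unknown channel, we prove that proper learning is NP-hard.

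## 1 Introduction

Markov random fields and Bayesian networks describe many variables through interactions among a few at a time. In applications such as image restoration (Geman and Geman, 1984; Besag, 1986) and medical image segmentation (Zhang et al., 2001), the variables are measured with error, and the error rates must be estimated from the same data.

Without noise, bounded-degree models can be learned and tested in polynomial time (Abbeel et al., 2006; Bresler et al., 2008; Daskalakis and Pan, 2017). The reason is locality: two models that agree on every small neighborhood agree globally. Noise removes the basis of that argument, since conditioning on noisy copies of the neighbors does not separate a variable from the rest. Unknown noise also makes the model non-identifiable, already on three vertices (Bresler et al., 2008).

Earlier work avoids these difficulties by assuming that the channels are known (Goel et al., 2019), that the graph is a tree or locally tree-like (Katiyar et al., 2020; Anandkumar and Valluvan, 2013), or that each hidden variable has several independent views (Chaganty and Liang, 2014). As far as we know, the basic question has remained open for general graphs.

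*Q1: Do local marginals control the distance between graphical models observed through unknown channels, so that such models can be tested efficiently?*

Learning raises a further obstacle. Even if all sites share one channel and we can list its possible values, we must choose among the resulting models. Likelihood comparisons require inference, which is intractable in general. A wrong channel may also fit every local statistic that we can afford to check.

*Q2: Can a hidden Markov random field with an unknown graph and an unknown channel be learned in polynomial time?*

**Main Contributions:** We answer both questions for bounded degree, bounded interactions and invertible channels.

- We prove that squared Hellinger distance is subadditive over balls of radius three, up to a factor independent of the number $n$ of variables (Theorem 1). The two models may use different channels at every site.
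- We give a polynomial-time two-sample test that uses $\tilde O(n/\epsilon^2)$ samples and knows neither graphs nor channels. This matches the lower bound for noiseless models. We also test identity to a given model without performing inference in it (Theorem 2).
- We learn a model with an unknown common channel in polynomial time. The output assigns every configuration the correct probability up to a factor $e^{\pm\epsilon}$ (Theorem 3). With site-dependent channels, proper learning is NP-hard even for binary variables on a known graph (Theorem 4).
- The analysis has two main ingredients. A local linear relation that nearly holds for one marginal can be made exact for the whole law by a correction of small operator norm. A Harnack-type inequality then shows that inverting wrong but locally consistent channels still produces a positive distribution.

## 2 Related Work

**Fully observed models.** Daskalakis and Pan (2017) prove Hellinger subadditivity for Bayesian networks on a common graph. Their result is the closest predecessor of Theorem 1. Ding et al. (2021) treat other divergences and Markov random fields. Canonne et al. (2017) and Daskalakis et al. (2018) study testing of Bayesian networks and Ising models, and we follow the latter in working with the symmetric KL divergence. Our fitting subroutine combines the neighborhood search of Bresler et al. (2008) with the canonical parametrization used by Abbeel et al. (2006).

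**Noisy and hidden variables.** The algorithm of Bresler et al. (2008) tolerates sufficiently weak noise. Goel et al. (2019) learn Ising models under erasures, or under flips of known rates. For unknown rates, Katiyar et al. (2020) recover a tree up to an unavoidable ambiguity, and Frigessi and Piccioni (1990) estimate the homogeneous planar Ising model. Spectral methods learn hidden chains and trees under rank conditions (Mossel and Roch, 2005; Hsu et al., 2012). Guarantees on graphs with cycles use large girth and correlation decay (Anandkumar and Valluvan, 2013) or conditionally independent views (Chaganty and Liang, 2014). When some variables are entirely unobserved, even distinguishing two given models is hard (Bogdanov et al., 2008).

**Local linear relations.** We use the Stein operator of Glauber dynamics. Bresler and Nagaraj (2019) and Reinert and Ross (2019) use it to compare fully observed fields under a mixing condition. Characterizing a vector by local linear equations is also the idea behind parent Hamiltonians of tensor networks (Pérez-García et al., 2008). The corresponding robust certificate of Cramer et al. (2010) depends on a spectral gap. Our argument needs neither mixing nor a gap.

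## 3 Preliminaries

**Problem Setting.** Let $G$ be a graph on $V=[n]$, $n\ge2$, with maximum degree at most $d\ge1$. Let $N(v)$ be the set of neighbors of $v$. Variables take values in $[q]$.

**Definition 1 (Hidden Markov random field).** A *model on $G$* is a pair $(p,O)$. Here $p$ is a positive distribution on $[q]^V$ whose conditionals $p(s_v\mid s_{-v})$ depend only on $s_v$ and $s_{N(v)}$, and $O=\bigotimes_v O_v$ is a product of column-stochastic $q\times q$ matrices, called channels. Its *observed law* is $P=Op$, that is,
$$P(x)=\sum_s p(s)\prod_v O_v(x_v\mid s_v).$$

**Assumption 1 (Bounded interactions and invertible channels).** For all $v$ and $s$,
$$p(s_v\mid s_{-v})\ge\mu\qquad\text{and}\qquad\|O_v^{-1}\|\le 1/\alpha,$$
where $\|\cdot\|$ is the $\ell_1\to\ell_1$ operator norm.

We write $\mathcal M(G)$ for the set of observed laws of such models on $G$, and $\mathcal M_d$ for the union over all graphs of maximum degree at most $d$. Algorithms receive independent samples from the observed law and know $q,d,\mu,\alpha$.

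The assumption covers Ising and Potts models with bounded fields at every fixed temperature. Through the moral graph, it covers Bayesian networks with bounded in- and out-degree whose conditional probabilities are bounded below. A bit flipped with probability $\eta<1/2$ has $\alpha=1-2\eta$. Lemma 7 reduces larger observation alphabets to the square case.

**Notations.** The ball of radius $k$ around $v$ is $B_k(v)$, so $|B_2(v)|\le d^2+1$ and $|B_3(v)|\le d^3+1$. The set $U^+$ consists of $U$ and its neighbors, and $O_U=\bigotimes_{v\in U}O_v$.

For a possibly signed vector $y\in\mathbb R^{[q]^V}$, the marginal $y_U$ is obtained by summing out the other coordinates. A matrix $D$ *acts on $U$* if it is indexed by $[q]^U$. We identify it with $D\otimes I$, which has the same norm. Then $(Dy)_W=Dy_W$ for every $W\supseteq U$. Empirical marginals are denoted by $\hat P_W$.

We use the distances
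$$\mathtt D_{\mathtt{TV}}(P,Q)=\tfrac12\|P-Q\|_1,\qquad \mathtt D_{\mathtt H}^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,$$
$$\mathtt D_{\mathtt{SKL}}(P,Q)=\sum_x(P(x)-Q(x))\log\frac{P(x)}{Q(x)},\qquad \mathtt D_\infty(P,Q)=\max_x\Big|\log\frac{P(x)}{Q(x)}\Big|.$$
They satisfy $\mathtt D_{\mathtt{TV}}^2\le2\mathtt D_{\mathtt H}^2\le\mathtt D_{\mathtt{SKL}}$ and $\mathtt D_{\mathtt{TV}}\le\mathtt D_\infty$.

The letters $c,C$ denote positive constants that depend only on $(q,d,\mu,\alpha)$ and may change between occurrences. Throughout, $\epsilon,\delta\in(0,1)$. Running times count arithmetic operations, logarithms and exponentials.

## 4 Testing from Local Marginals

We consider two tasks. In two-sample testing, both $P$ and $Q$ are available only through samples. In identity testing, $Q$ is specified by its graph, channels and single-site conditionals, and we may be unable to sample from it.

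### 4.1 Algorithm

**Comparing marginals.** Two laws in $\mathcal M_d$ are both models on the union of their graphs, which has degree at most $2d$. Its balls are unknown, so we examine every set of the appropriate size.

**Scoring a given model.** Let $Q=O'p'$ be a model on $G'$, with closed neighborhoods $B_1'(v)$. Let $R_v'$ resample site $v$ according to $p'$:
$$(R_v'y)(s)=p'(s_v\mid s_{-v})\sum_{a\in[q]}y(a,s_{-v}).$$
Define
$$D_v=O'(I-R_v')O'^{-1}.\tag{1}$$
The channels outside $B_1'(v)$ cancel. Hence $D_v$ acts on $B_1'(v)$, and $\|D_v\|\le2\alpha^{-(d+1)}$. Since $R_v'p'=p'$, we have $D_vQ=0$. The score measures how badly samples from $P$ violate these relations:
$$\mathrm{score}(p',O')=\max_v\ \max_{W\supseteq B_1'(v),\ |W|\le4d^2+1}\ \|D_v\hat P_W\|_1.\tag{2}$$
Computing it requires no partition function and no marginal of $Q$.

**Algorithm 1 (Local tests).**

1. *Two-sample test.* Set $\tau=c\epsilon/\sqrt n$ and draw $C\tau^{-2}\log(n/\delta)$ samples from each law. Accept if $\|\hat P_W-\hat Q_W\|_1\le2\tau$ for all $|W|\le8d^3+1$.
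2. *Identity test.* Set $\tau=c\epsilon/n$ and draw $C\tau^{-2}\log(n/\delta)$ samples from $P$. Accept if $\mathrm{score}(p',O')\le2\alpha^{-(d+1)}\tau$.

### 4.2 Theoretical Results

**Theorem 1 (Local-to-global inequality).** *Let $P,Q\in\mathcal M(G)$, and put $\Delta_v=\|P_{B_3(v)}-Q_{B_3(v)}\|_1$. Then*
$$\mathtt D_{\mathtt H}^2(P,Q)\le C\sum_v\Delta_v^2\le 8C\sum_v\mathtt D_{\mathtt H}^2\big(P_{B_3(v)},Q_{B_3(v)}\big).$$
*If $\max_v\Delta_v\le c$, then also*
$$\mathtt D_{\mathtt{SKL}}(P,Q)\le C\sum_v\Delta_v^2,\qquad \mathtt D_\infty(P,Q)\le C\sum_v\Delta_v.$$
*One can take $C=1/c=(q/(\mu\alpha))^{O(d^3)}$.*

**Theorem 2 (Testing).** *Let $P,Q\in\mathcal M_d$, with possibly different graphs and channels. Each of the following holds with probability at least $1-\delta$.*

*(a) The two-sample test accepts if $P=Q$ and rejects if $\mathtt D_{\mathtt{TV}}(P,Q)>\epsilon$. It uses $Cn\epsilon^{-2}\log(n/\delta)$ samples.*

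*(b) The identity test accepts if $P=Q$ and rejects if $\mathtt D_\infty(P,Q)>\epsilon$. It uses $Cn^2\epsilon^{-2}\log(n/\delta)$ samples.*

*Each test runs in time $Cn^{O(d^3)}$ times its number of samples.*

Three comments are in order. **First,** the powers of $\Delta_v$ in Theorem 1 are the right ones already for independent bits. **Second,** the channels must carry information. If the interior of a long Ising chain is unobserved, reversing the sign of one coupling changes the joint law of the endpoints, but changes no observed marginal of radius three. **Third,** part (a) is optimal up to the logarithm. Canonne et al. (2017) show that, for small $\epsilon$, distinguishing uniform bits from bits weakly correlated along an unknown matching requires $\Omega(n/\epsilon^2)$ samples. Those laws belong to $\mathcal M_1$ and involve no noise.

*Proof Sketch of Theorem 1.* We undo the channels of $Q=O'p'$ on the other law and study $r=O'^{-1}P$. A priori, $r$ is a signed vector whose norm may be exponential in $n$. **(a) Exact local equations.** A small value of $\|D_vP\|_1$ would not survive multiplication by $O'^{-1}$. We instead show that $D_vP=E_vP$ for a local matrix $E_v$ of small norm. Conjugating a local matrix costs only a constant. **(b) Positivity.** These equations bound each increment of $f=r/p'$ by nearby values of $f$. A maximum principle shows that $f$ is positive and varies slowly. **(c) Second-order expansion.** Up to a quadratic remainder, $\log f$ is a sum of small local functions, so $\mathtt D_{\mathtt{SKL}}(r,p')$ is controlled by local marginals. Data processing returns us to $P$ and $Q$. Appendix B gives the details.

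**Corollary 1.** *Given $G$ and $K$ samples from $P\in\mathcal M(G)$, let $Q$ minimize $\sum_v\|Q_{B_3(v)}-\hat P_{B_3(v)}\|_1^2$ over the compact set $\mathcal M(G)$. Then $\mathbb E\,\mathtt D_{\mathtt H}^2(P,Q)\le Cn/K$.*

Thus matching local marginals attains the parametric rate, although the parameters may not be identifiable.

## 5 Learning with an Unknown Channel

Suppose that the sites are divided into $T$ known types, and that sites of the same type share an unknown channel. The classical hidden Markov random field has $T=1$. The graph and the potentials are unknown, and the potentials may vary from site to site.

### 5.1 Algorithm

**Fitting a field to each channel.** We enumerate the channels on a grid. For each choice, we invert the noise on small marginals and fit a Markov random field. The fit needs to succeed only at a grid point near the truth.

**Selecting a model.** We return the candidate with the least score. Its channel may be far from the true one, but the score certifies its observed law.

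For $W\subseteq V$, let $s^W$ equal $s$ on $W$ and equal $1$ elsewhere. The constant $C_1$ below is fixed in Appendix D.

**Algorithm 2 (Fit and certify).**

1. Set $\tau=c\epsilon/n$. Draw $C\tau^{-2}\log(n/\delta)$ samples and compute $\hat P_W$ for all $|W|\le4d^2+1$.
2. Take a $\tau$-net, in operator norm, of the column-stochastic $q\times q$ matrices. For every assignment $O'$ of net points to types with all $\|O_v'^{-1}\|\le2/\alpha$, do the following.
   - Compute $\tilde p_U=O_U'^{-1}\hat P_U$ for $|U|\le2d+1$. Discard $O'$ if some entry is nonpositive.
   - For each $v$, choose $\tilde N(v)$ among the sets $N\subseteq V\setminus\{v\}$ of size at most $d$ to minimize
   $$\max_{W\subseteq V\setminus\{v\},\,|W|\le d}\ \max_s\ \big|\log\tilde p(s_v\mid s_{N\cup W})-\log\tilde p(s_v\mid s_N)\big|.\tag{3}$$
   - For $1\le|U|\le d+1$ and $v=\min U$, set
   $$\psi_U'(s_U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\log\tilde p\big(s^W_v\mid s^W_{\tilde N(v)}\big).\tag{4}$$
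   Replace $\psi_U'$ by zero if $\|\psi_U'\|_\infty\le C_1\tau$.
   - Let $p'\propto\exp(\sum_U\psi_U')$, and let $G'$ join the sites that share a nonzero potential. Keep $(p',O')$ if $G'$ has degree at most $d$ and all single-site conditionals of $p'$ are at least $\mu/2$.
3. Output the retained model with the least score (2).

If $G$ is known, we also require $G'\subseteq G$ in step 2.

### 5.2 Theoretical Results

**Theorem 3 (Learning).** *Let $P\in\mathcal M_d$ have $T$ known types. With probability at least $1-\delta$, Algorithm 2 outputs a model of degree at most $d$ that satisfies Assumption 1 with $(\mu/2,\alpha/2)$ and whose observed law $Q$ obeys*
$$e^{-\epsilon}\le Q(x)/P(x)\le e^{\epsilon}\qquad\text{for all }x\in[q]^V.$$
*It uses $Cn^2\epsilon^{-2}\log(n/\delta)$ samples and time $n^{O(d^2)}(Cn/\epsilon)^{q^2T}\log(2/\delta)$. If $G$ is given, the output is a model on $G$.*

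The sample size does not depend on $T$, and it is optimal for this guarantee up to the logarithm. Indeed, for independent bits with biases in $[1/4,3/4]$, the metric $\mathtt D_\infty$ is at least a constant times the $\ell_1$ distance between the biases. Estimating $n$ biases to $\ell_1$ error $O(\epsilon)$ requires $\Omega(n^2/\epsilon^2)$ samples by Assouad's lemma.

The running time is polynomial for fixed $T$. The next theorem shows that a restriction of this kind is necessary.

**Theorem 4 (Site-dependent channels).** *Let $q=2$, $d=40$, $\mu=1/(1+3^8)$ and $\alpha=1/2$. For all fixed $\mu',\alpha'>0$ there is a constant $\epsilon>0$ with the following property. Suppose that a polynomial-time algorithm, given $G$ and samples from any $P\in\mathcal M(G)$, outputs with probability at least $2/3$ a model on $G$ that satisfies Assumption 1 with $(\mu',\alpha')$ and whose observed law is within total variation $\epsilon$ of $P$. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if every true channel flips its bit with probability $0$ or $1/4$.*

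## 6 Conclusion

Unknown invertible noise destroys conditional independence and identifiability, but local marginals still control the observed law. As a result, testing takes polynomial time for arbitrary site-dependent channels, and proper learning takes polynomial time for a bounded number of known channel types. Two questions remain. Our constants are exponential in $d^3$, and we have not tried to optimize them. Theorem 4 applies to learners that must use the given graph, so it leaves open improper learning with site-dependent channels.

# Supplementary Materials

## A Properties of Hidden Markov Random Fields

Let $(p,O)$ be a model on $G$ that satisfies Assumption 1, and let $P=Op$.

**Proposition 1.** *For every $U\subseteq V$:*

1. *$p_U(s_U)\ge\mu^{|U|}$.*
2. *If $s$ and $t$ agree outside $U$, then $p(t)/p(s)\le\mu^{-|U|}$, and this ratio depends only on $s_{U^+}$ and $t_U$.*
3. *For every signed vector $y$, we have $(Oy)_U=O_Uy_U$ and $(O^{-1}y)_U=O_U^{-1}y_U$.*

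**Proof:** The conditional probability of one site given any set of other sites is an average of single-site conditionals, so it is at least $\mu$. The chain rule gives the first claim. For the second, change the sites of $U$ one at a time. Each change multiplies $p$ by a ratio of two single-site conditionals. The third holds because the columns of $O_v$, and therefore those of $O_v^{-1}$, sum to one. ∎

The next proposition turns a small error on one marginal into a small operator.

**Proposition 2 (Small local correction).** *If $D$ acts on $U$, there is a matrix $E$ acting on $U^+$ such that*
$$EP=DP\qquad\text{and}\qquad\|E\|\le(\alpha^2\mu)^{-|U^+|}\,\|DP_{U^+}\|_1.$$

**Proof:** The matrix $\tilde D=O^{-1}DO=O_U^{-1}DO_U$ acts on $U$. Define
$$g(s)=\frac{(\tilde Dp)(s)}{p(s)}=\sum_{t:\ t=s\text{ outside }U}\tilde D(s_U,t_U)\frac{p(t)}{p(s)}.$$
By Proposition 1(2), $g$ depends only on $s_{U^+}$. Taking marginals in the identity $g\cdot p=O^{-1}DP$ therefore gives
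$$g\cdot p_{U^+}=O_{U^+}^{-1}DP_{U^+}.$$
By Proposition 1(1), $\|g\|_\infty\le(\alpha\mu)^{-|U^+|}\|DP_{U^+}\|_1$.

Set $E=O_{U^+}\,\mathrm{diag}(g)\,O_{U^+}^{-1}$. Then $EP=O(g\cdot p)=DP$, and $\|E\|\le\alpha^{-|U^+|}\|g\|_\infty$. ∎

## B Proof of Theorem 1 (Local-to-Global Inequality)

Let $P=Op$ and $Q=O'p'$ belong to $\mathcal M(G)$, and let $D_v$ be given by (1). Put $b=d^2+1$ and
$$\rho_v=\|D_vP_{B_2(v)}\|_1,\qquad \xi_v=2\Big(\frac{q}{\alpha^3\mu^2}\Big)^{b}\rho_v,\qquad r=O'^{-1}P,\qquad f=\frac{r}{p'}.$$
The entries of $r$ sum to one, so $\mathbb E_{p'}f=1$. Since $D_vQ_{B_2(v)}=(D_vQ)_{B_2(v)}=0$, we have
$$\rho_v\le2\alpha^{-(d+1)}\Delta_v.\tag{5}$$

### B.1 Step 1: Exact Local Equations

**Lemma 1.** *Let $s$ and $s'$ agree outside $v$. Then*
$$f(s)-f(s')=\sum_t w_v(s,s',t)f(t),\qquad\sum_t|w_v(s,s',t)|\le\xi_v,$$
*where $t$ ranges over the configurations that agree with $s$ outside $B_2(v)$. The coefficient $w_v(s,s',t)$ depends only on the restrictions of its arguments to $B_3(v)$.*

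**Proof:** Write $B=B_2(v)$. Proposition 2 with $U=B_1(v)$ gives a matrix $E_v$ acting on $B$ with $D_vP=E_vP$ and $\|E_v\|\le(\alpha^2\mu)^{-b}\rho_v$. Multiplying by $O'^{-1}$ yields
$$(I-R_v')r=\tilde E_vr,\qquad\text{where }\tilde E_v=O_B'^{-1}E_vO_B'\text{ and }\|\tilde E_v\|\le(\alpha^3\mu)^{-b}\rho_v.$$
Evaluate this at $s$ and divide by $p'(s)$:
$$f(s)-\frac{\sum_ar(a,s_{-v})}{\sum_ap'(a,s_{-v})}=\sum_tF_v(s,t)f(t),\qquad F_v(s,t)=\tilde E_v(s_B,t_B)\frac{p'(t)}{p'(s)}.$$
The fraction on the left does not depend on $s_v$. Subtracting the same equation at $s'$ proves the identity with $w_v(s,s',t)=F_v(s,t)-F_v(s',t)$.

There are at most $q^b$ configurations $t$, and each entry of $\tilde E_v$ has absolute value at most $\|\tilde E_v\|$. Proposition 1(2), applied to $p'$, gives both the bound and the locality. ∎

### B.2 Step 2: Positivity and Pointwise Closeness

**Lemma 2 (Harnack inequality).** *Suppose that $\max_v\xi_v\le2^{-b-2}$. Then $f>0$, and whenever $s$ and $s'$ agree outside $v$,*
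$$\Big|\frac{f(s)}{f(s')}-1\Big|\le2^b\xi_v\le\frac14.\tag{6}$$

**Proof:** Let $\mathrm{dist}$ be the Hamming distance. We first show that
$$|f(t)|\le2^{\mathrm{dist}(s,t)}|f(s)|\qquad\text{for all }s,t.\tag{7}$$
Fix $s$, and let $t^*$ maximize $|f(t)|\,2^{-\mathrm{dist}(s,t)}$. The maximum is positive because $\mathbb E_{p'}f=1$. By maximality and the triangle inequality, $|f(t)|\le2^b|f(t^*)|$ whenever $\mathrm{dist}(t,t^*)\le b$.

Suppose that $t^*_v\ne s_v$ for some $v$. Let $t'$ be obtained from $t^*$ by setting coordinate $v$ to $s_v$. Lemma 1 gives
$$|f(t')|\ge(1-2^b\xi_v)|f(t^*)|\ge\tfrac34|f(t^*)|.$$
Since $t'$ is one step closer to $s$, its weighted value is at least $3/2$ times the maximum. This is a contradiction, so $t^*=s$, which proves (7).

In particular, $f$ never vanishes. Combining Lemma 1 with (7), centered at $s'$, gives (6). Thus changing one coordinate never changes the sign of $f$. Since $\mathbb E_{p'}f=1$, the sign is positive. ∎

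**Corollary 2.** *If $\max_v\rho_v\le c$, then $\mathtt D_\infty(P,Q)\le C\sum_v\rho_v$.*

**Proof:** Choose $c$ so that Lemma 2 applies. By (6), changing coordinate $v$ changes $\log f$ by at most $2^{b+1}\xi_v$. As $\min f\le1\le\max f$, we get $|\log f|\le2^{b+1}\sum_v\xi_v$. An invertible channel has no zero row, so $Q(x)>0$. Finally,
$$\frac{P(x)}{Q(x)}=\frac{\sum_sO'(x\mid s)p'(s)f(s)}{\sum_sO'(x\mid s)p'(s)}$$
is an average of values of $f$. ∎

### B.3 Step 3: Second-Order Expansion

**Lemma 3.** *Under the hypothesis of Lemma 2, there are a number $\kappa$ and functions $\varphi_v$ of $s_{B_3(v)}$, with $|\varphi_v|\le\xi_v$, such that*
$$\Big|\log f(s)-\kappa-\sum_v\varphi_v(s)\Big|\le2b\,4^b\sum_v\xi_v^2\qquad\text{for all }s.$$

**Proof:** Let $s$ and $s'$ agree outside $v$, and let $t$ agree with them outside $B_2(v)$. Applying (6) once for each site of $B_2(v)$ gives
$$\Big|\frac{f(t)}{f(s')}-1\Big|\le\prod_{u\in B_2(v)}(1+2^b\xi_u)-1\le4^b\sum_{u\in B_2(v)}\xi_u.$$
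Divide the identity of Lemma 1 by $f(s')$ and insert this bound. Together with (6) and the inequality $|\log(1+z)-z|\le z^2$ for $|z|\le1/4$, this gives
$$\Big|\log\frac{f(s)}{f(s')}-\sum_tw_v(s,s',t)\Big|\le2\cdot4^b\,\xi_v\sum_{u\in B_2(v)}\xi_u.\tag{8}$$

Now let $s^{(v)}=(s_1,\dots,s_v,1,\dots,1)$, and define
$$\kappa=\log f(1,\dots,1),\qquad\varphi_v(s)=\sum_tw_v\big(s^{(v)},s^{(v-1)},t\big).$$
By Lemma 1, $\varphi_v$ depends only on $s_{B_3(v)}$ and satisfies $|\varphi_v|\le\xi_v$. Sum (8) over the pairs $(s^{(v)},s^{(v-1)})$. The logarithms telescope. Since $\xi_u\xi_v\le(\xi_u^2+\xi_v^2)/2$, we have $\sum_v\sum_{u\in B_2(v)}\xi_u\xi_v\le b\sum_v\xi_v^2$, which finishes the proof. ∎

### B.4 Proof of Theorem 1

Suppose first that $\max_v\Delta_v\le c$. By (5), $\xi_v\le C\Delta_v$, so Lemma 2 applies when $c$ is small enough. Corollary 2 gives the bound on $\mathtt D_\infty$.

By Lemma 2, $r$ is a probability distribution. The same channel $O'$ maps $r$ to $P$ and $p'$ to $Q$. Therefore
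$$\begin{aligned}\mathtt D_{\mathtt{SKL}}(P,Q)&\overset{(a)}\le\sum_s\big(r(s)-p'(s)\big)\log f(s)\\&\overset{(b)}\le\sum_v\xi_v\,\|r_{B_3(v)}-p'_{B_3(v)}\|_1+4b\,4^b\sum_v\xi_v^2\\&\overset{(c)}\le C\sum_v\Delta_v^2.\end{aligned}$$
Here (a) is data processing and (b) is Lemma 3. Step (c) uses $r_{B_3(v)}-p'_{B_3(v)}=O'^{-1}_{B_3(v)}(P_{B_3(v)}-Q_{B_3(v)})$, which follows from Proposition 1(3). The Hellinger bound follows in this case.

If some $\Delta_v$ exceeds $c$, then $\mathtt D_{\mathtt H}^2(P,Q)\le1\le c^{-2}\sum_v\Delta_v^2$. In both cases $\Delta_v^2\le8\mathtt D_{\mathtt H}^2(P_{B_3(v)},Q_{B_3(v)})$. Every constant above is bounded by a product of powers of $2$, $q$, $1/\mu$ and $1/\alpha$ with exponents $O(d^3)$. ∎

### B.5 Proof of Corollary 1

The law $P$ is feasible. The triangle inequality and the optimality of $Q$ give $\sum_v\Delta_v^2\le4\sum_v\|\hat P_{B_3(v)}-P_{B_3(v)}\|_1^2$. By the Cauchy–Schwarz inequality, each term of the last sum has expectation at most $q^{d^3+1}/K$. Apply Theorem 1. ∎

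## C Proof of Theorem 2 (Testing)

Let $\mathcal E$ be the event that every empirical marginal used by the algorithm is within $\tau$ of its true value in $\ell_1$. By Lemma 6, it has probability at least $1-\delta$.

**Lemma 4 (The score is a certificate).** *Let $P\in\mathcal M_d$, and let $Q=O'p'\in\mathcal M_d$ be any model, possibly chosen using the data. On $\mathcal E$:*

1. *$\mathrm{score}(p',O')\le\max_v\|D_vP\|_1+2\alpha^{-(d+1)}\tau$.*
2. *If $\mathrm{score}(p',O')+\tau\le c$, then $\mathtt D_\infty(P,Q)\le Cn\,(\mathrm{score}(p',O')+\tau)$.*

**Proof:** For each set $W$ in (2), $\|D_v(\hat P_W-P_W)\|_1\le2\alpha^{-(d+1)}\tau$. Also $\|D_vP_W\|_1=\|(D_vP)_W\|_1\le\|D_vP\|_1$. This proves the first claim.

For the second, regard $P$ and $Q$ as models on the union of their graphs. This graph has degree at most $2d$, and the matrices $D_v$ are unchanged. Its ball $B_2(v)$ is one of the sets in (2), so $\rho_v\le\mathrm{score}(p',O')+C\tau$. Apply Corollary 2 with $2d$ in place of $d$. ∎

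We now prove Theorem 2 on $\mathcal E$.

(a) If $P=Q$, the test accepts by the triangle inequality. Conversely, if it accepts, then $\Delta_v\le4\tau$ for every $v$ in the union graph. Theorem 1 gives $\mathtt D_{\mathtt{TV}}^2(P,Q)\le Cn\tau^2\le\epsilon^2$, provided that the constant in $\tau$ is small enough.

(b) If $P=Q$, then $D_vP=0$, and the test accepts by Lemma 4(1). If it accepts, Lemma 4(2) gives $\mathtt D_\infty(P,Q)\le Cn\tau\le\epsilon$.

Both tests examine $n^{O(d^3)}$ tables of constant size. ∎

## D Proof of Theorem 3 (Learning)

We again work on $\mathcal E$. Let $(p,O)$ be the true model, on the graph $G$.

### D.1 Step 1: A Good Candidate Exists

**Lemma 5.** *Suppose that $\|O_v'-O_v\|\le\tau\le c$ for all $v$. Then Algorithm 2 retains the model $(p',O')$ fitted to $O'$. Moreover, $G'\subseteq G$ and $\mathrm{score}(p',O')\le C\tau$.*

**Proof:** For $\tau\le\alpha/2$, we have $\|O_v'^{-1}\|\le2/\alpha$ and $\|O_v'^{-1}-O_v^{-1}\|\le2\tau/\alpha^2$. For $|U|\le2d+1$,
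$$\|\tilde p_U-p_U\|_1\le\|O_U'^{-1}\|\,\big(\|\hat P_U-P_U\|_1+\|O_U-O_U'\|\big)\le(2/\alpha)^{2d+1}(2d+2)\tau.$$
The entries of $p_U$ are at least $\mu^{2d+1}$. Hence, for small $c$, all entries of $\tilde p_U$ are positive. Furthermore, every log-conditional in (3) is within $C_0\tau$ of its value under $p$, for a constant $C_0$.

*Conditionals.* The choice $N=N(v)$ makes (3) at most $2C_0\tau$, so the same bound holds for $\tilde N(v)$. Taking $W=N(v)$ shows that
$$\big|\log\tilde p(s_v\mid s_{\tilde N(v)})-\log p(s_v\mid s_{-v})\big|\le3C_0\tau\qquad\text{for all }s.\tag{9}$$

*Potentials.* Define $\psi_U(s_U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\log p(s^W)$. Möbius inversion gives $\log p=\sum_U\psi_U$. For any $v\in U$,
$$\psi_U(s_U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\log p\big(s^W_v\mid s^W_{-v}\big),$$
because the logarithms of the marginals on $V\setminus\{v\}$ cancel between $W$ and $W\triangle\{v\}$. If $U$ contains another vertex $u$ that is not adjacent to $v$, the remaining terms cancel between $W$ and $W\triangle\{u\}$. Thus $\psi_U=0$ unless $U$ is a clique of $G$.

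Set $C_1=3\cdot2^{d+1}C_0$. By (9), the estimate (4) is within $C_1\tau$ of $\psi_U$. Thresholding therefore removes every set that is not a clique, so $G'\subseteq G$. On cliques, it leaves an error of at most $2C_1\tau$.

A vertex belongs to at most $2^d$ cliques. Hence the single-site conditionals of $p'$ are within a factor $e^{C\tau}$ of those of $p$. They are at least $\mu/2$ for small $c$, and the candidate is retained.

*Score.* Let $D_v$ be the matrix (1) of the candidate, and let $D_v^*$ be that of the true model. Write both as products of three matrices acting on the ball $B_1(v)$ of $G$. Corresponding factors have norm at most $C$ and differ by at most $C\tau$. Since $D_v^*P=0$, we get $\|D_vP\|_1\le\|D_v-D_v^*\|\le C\tau$. Lemma 4(1), with $(\mu/2,\alpha/2)$, bounds the score. ∎

### D.2 Step 2: The Selected Candidate Is Accurate

Some assignment of net points satisfies the hypothesis of Lemma 5, so the output has score at most $C\tau$. Every retained candidate has degree at most $d$ and satisfies Assumption 1 with $(\mu/2,\alpha/2)$. Lemma 4(2), with these parameters, gives $\mathtt D_\infty(P,Q)\le Cn\tau\le\epsilon$.

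Rounding entries gives a net of size $(C/\tau)^{q^2}$, so there are at most $(C/\tau)^{q^2T}$ candidates. Each takes time $Cn^{O(d^2)}$ to fit and score, because the normalizing constant of $p'$ is never needed. Computing the empirical marginals is within the stated bound as well. ∎

## E Proof of Theorem 4 (Site-Dependent Channels)

We reduce from satisfiability of formulas with exactly three distinct variables per clause and at most four occurrences per variable. This problem is NP-complete (Tovey, 1984). All sites take values in $\{\pm1\}$.

### E.1 Step 1: A Law That Can Be Sampled Without an Assignment

For each variable $i$, create a site $Z_i$ and two selector sites. Give each clause containing $i$ a different value of this pair of selectors. For each clause $j$, create sites $X_j$ and $Y_j$, and let $N_j$ be the nine sites belonging to its variables. The graph $G$ is the union of the cliques on $N_j\cup\{X_j\}$ and $N_j\cup\{Y_j\}$. Its degree is at most $40$.

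Let $A_j$ be the indicator that all three selector pairs in $N_j$ take the values assigned to $j$. Clauses with $A_j=1$ have pairwise disjoint variables. Put $\beta_{ji}=1$ if $i$ occurs positively in $j$, and $\beta_{ji}=1/2$ if it occurs negated. Let $\gamma=1/54$.

Define $P$ as follows. The selectors and the values $z_i$ at the sites $Z_i$ are independent and uniform. Given these, the pairs $(X_j,Y_j)$ are independent, with conditional moments
$$\mathbb EX_j=\gamma A_j\prod_{i\in j}(1+\beta_{ji}z_i),\qquad\mathbb EY_j=\gamma A_j\prod_{i\in j}(1-\beta_{ji}z_i),\qquad\mathbb EX_jY_j=0.\tag{10}$$
Since $|\mathbb EX_j|+|\mathbb EY_j|\le16\gamma<1$, these moments define a distribution for every formula. It can be sampled in polynomial time.

### E.2 Step 2: A Satisfying Assignment Gives a Model

Given a satisfying assignment, put $a_i=1$ if variable $i$ is true and $a_i=1/2$ otherwise. In the hidden field, let the selectors and the $Z_i$ be independent and uniform. Given them, let all $X_j$ and $Y_j$ be independent, with respective means
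$$\gamma A_j\prod_{i\in j}\Big(1+\frac{\beta_{ji}}{a_i}Z_i\Big)\qquad\text{and}\qquad\gamma A_j\prod_{i\in j}\Big(1-\frac{\beta_{ji}}{a_i}Z_i\Big).$$
These means have absolute value at most $27\gamma=1/2$. The field is therefore proportional to a product of clique factors with values in $[1/4,3/4]$. Each site occurs in at most eight factors, so its conditionals are at least $1/(1+3^8)$.

Flip $Z_i$ with probability $(1-a_i)/2\in\{0,1/4\}$, and observe all other sites exactly. Given the selectors and the observed values $z_i$, the hidden $Z_i$ are independent with means $a_iz_i$. The clauses with $A_j=1$ have disjoint variables, so the pairs $(X_j,Y_j)$ are conditionally independent. Their means are those in (10), and
$$\mathbb EX_jY_j=\gamma^2A_j\prod_{i\in j}\big(1-\beta_{ji}^2/a_i^2\big)=0,$$
because a satisfied literal has $a_i=\beta_{ji}$. Hence $P\in\mathcal M(G)$.

### E.3 Step 3: An Accurate Model Gives a Satisfying Assignment

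Let $Q=O'p'$ be a model on $G$ with parameters $(\mu',\alpha')$ and $\mathtt D_{\mathtt{TV}}(P,Q)\le\epsilon$. In this step, constants may also depend on $\mu'$ and $\alpha'$.

Write row $\sigma$ of $O_v'^{-1}$ as a function $\ell_{v,\sigma}(x)=u_{v,\sigma}+w_{v,\sigma}x$ of $x\in\{\pm1\}$. It is bounded by $1/\alpha'$. Under $Q$, the conditional mean of $\ell_{v,\sigma}(x_v)$ given the hidden field is $\mathbb 1\{s_v=\sigma\}$.

If $v$ belongs to some $N_j$, then $x_v$ is uniform under $P$. For small $\epsilon$, it follows that
$$u_{v,\sigma}=\mathbb E_P\,\ell_{v,\sigma}\ge\mu'-2\epsilon/\alpha'\ge\mu'/2.$$
Thus $\theta_{v,\sigma}=w_{v,\sigma}/u_{v,\sigma}$ is bounded by a constant. The two rows of $O_v'^{-1}$ add up to the constant function $1$, so $\theta_{v,+}\theta_{v,-}\le0$.

Fix a clause $j$, and choose $\sigma\in\{\pm1\}^{N_j}$ as follows. At each $Z_i$, take $\sigma_{Z_i}=+1$ and write $\theta_i=\theta_{Z_i,+}$. This number does not depend on $j$. At a selector $v$ whose value required by $A_j$ is $e_v$, choose $\sigma_v$ with $e_v\theta_{v,\sigma_v}\ge0$. Let
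$$L(x)=\prod_{v\in N_j}(1+\theta_{v,\sigma_v}x_v).$$

Up to a constant factor, weighting by $L$ under $Q$ conditions the pair $(X_j,Y_j)$ on the hidden event $s_{N_j}=\sigma$. The set $N_j$ separates $X_j$ from $Y_j$, so their observed values are independent given this event. Consequently,
$$\mathbb E_Q[L]\,\mathbb E_Q[LX_jY_j]=\mathbb E_Q[LX_j]\,\mathbb E_Q[LY_j].$$
Since $L$ is bounded, the same equation holds under $P$ up to an error $C\epsilon$.

By (10), $\mathbb E_P[LX_jY_j]=0$. The two expectations on the right equal $\gamma\bar A\prod_{i\in j}(1\pm\beta_{ji}\theta_i)$ under $P$, where
$$\bar A=\prod_{\text{selectors }v\in N_j}\frac{1+e_v\theta_{v,\sigma_v}}2\ge2^{-6}.$$
It follows that $\prod_{i\in j}|1-\beta_{ji}^2\theta_i^2|\le C\epsilon$. For a small enough constant $\epsilon$, some factor is less than $1/4$. If the corresponding literal is positive, then $\theta_i^2<5/4$. If it is negated, then $\theta_i^2>3$. Setting variable $i$ to true exactly when $\theta_i^2\le2$ therefore satisfies every clause.

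To decide satisfiability, run the learner on samples from $P$ for its allotted time, compute this assignment, and check it. The procedure never accepts an unsatisfiable formula, and it accepts a satisfiable one with constant probability. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## F Auxiliary Lemmas

**Lemma 6 (Empirical marginals).** *With $K\ge q^{2k}\tau^{-2}\log\big(2(2nq)^k/\delta\big)$ independent samples, the bound $\|\hat P_W-P_W\|_1\le\tau$ holds for all $|W|\le k$ with probability at least $1-\delta$.*

**Proof:** These marginals have at most $(2nq)^k$ entries in total. Apply Hoeffding's inequality to each entry with deviation $\tau q^{-k}$, and take a union bound. ∎

**Lemma 7 (Larger observation alphabets).** *Let $p$ be as in Assumption 1, and let each $O_v$ be an $m\times q$ channel. Suppose that $\|O_vy\|_1\ge\alpha\|y\|_1$ for all $y$, and that every row of $O_v$ has an entry of size at least $\alpha$. Then $Op$ is the observed law of a model on the same graph with $m$ hidden values and square channels, satisfying Assumption 1 with $(\mu\alpha/2,\ \alpha/(2m))$. Sites with equal channels still have equal channels.*

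**Proof:** Fix $v$, and choose a set $I$ of $q$ rows whose submatrix $M$ has the largest absolute determinant. By Cramer's rule, every row of $O_v$ is a combination of these rows with coefficients in $[-1,1]$. Hence $\|O_vy\|_1\le m\|My\|_1$, and so $\|M^{-1}\|\le m/\alpha$.

For each symbol $x\notin I$, choose $a(x)$ with $O_v(x\mid a(x))\ge\alpha$. Introduce a new hidden value that always emits $x$. Independently across sites, relabel the value $a(x)$ as this new value with probability $\alpha/2$. The total relabeling probability $\lambda_a$ of an old value $a$ is at most $1/2$. When $a$ is not relabeled, let it emit from
$$\frac1{1-\lambda_a}\Big(O_v(\cdot\mid a)-\frac\alpha2\sum_{x\notin I:\,a(x)=a}\mathbf e_x\Big),$$
where $\mathbf e_x$ is the point mass at $x$. The observed law is unchanged.

Each new hidden value determines its old value. The new field is therefore Markov on the same graph, with conditionals at least $\mu\alpha/2$. The new channel has the block form
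$$\begin{pmatrix}M\Lambda&0\\ *&\mathrm{Id}\end{pmatrix},$$
where $\Lambda$ is diagonal with entries in $[1,2]$ and the lower left block has norm at most $1$. Its inverse has norm at most $2m/\alpha$. The construction depends only on $O_v$. ∎
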